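# Higher syzygies of decomposable models for contingency tables

Claude

*Autonomous unpublished manuscript*

By a theorem of Dobra, all the moves needed for a decomposable model come from models with two cliques. We extend this theorem to the whole minimal free resolution, in characteristic zero. For each $p$, the $p$th syzygies of every decomposable model come from contractions of its clique tree with a bounded number of edges. For clique trees of bounded radius the bound is an explicit polynomial in $p$. For a star it is $p(2p-1)$, and the quadratic order is optimal. In particular, the $p$th syzygies of any Segre embedding come from Segre embeddings with at most $2p^2-p+1$ factors, which gives a polynomial bound in Snowden's finiteness theorem. In each fixed degree the upper bounds also hold for mixture models.

## 1. Introduction

Diaconis and Sturmfels (1998) showed that Markov bases of a log-linear model correspond to binomial generating sets of its toric ideal. For a decomposable model, Dobra (2003) obtained a Markov basis by cutting a clique tree at one edge at a time and collecting the primitive moves of the resulting two-clique models. Hara, Aoki and Takemura (2010) determined the fibers of degree two, described all minimal Markov bases of these models, and proposed the study of fibers of higher degree. For a decomposable model those fibers require no new moves. They carry the relations among the moves, the relations among those relations, and so on. These are the higher syzygies of the toric ideal.

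Higher syzygies are difficult even for the complete independence model, whose variety is a Segre product of projective spaces. Lascoux (1978) determined them for two variables. For more variables there are vanishing theorems (Oeding, Raicu and Sam (2019)) and a structure theorem of Snowden (2013). Snowden's theorem states that, for fixed $p$, all $p$th syzygies arise from finitely many master syzygies by grouping variables and making linear substitutions. Sam and Snowden (2017) extended it to arbitrary characteristic. Both proofs rest on noetherianity. Snowden's proof also gives an algorithm, which works over a polynomial ring in $p^{2p}$ variables. To our knowledge, no polynomial bound on the number of factors in a master syzygy was known, and no such structure theorem was known for general decomposable models.

In this paper we prove a version of Dobra's theorem for all syzygies. The syzygies of degree $n$ of any decomposable model come from the models obtained by cutting its clique tree at no more than $c(n)$ edges, where $c(n)$ depends on neither the graph nor the numbers of levels (Theorem 5). If the clique tree is a star, then $\binom n2$ edges suffice, and one more edge accounts for all relations among the syzygies so obtained (Theorem 3). For some stars $\lfloor n^2/4\rfloor$ edges are necessary (Theorem 6). We also obtain polynomial bounds for trees of bounded radius (Theorem 4). For trees of unbounded radius our bound is not explicit.

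Our method represents a fiber of degree $n$ by a vector space with $\binom n2$ subspaces, each spanned by the primitive moves on one pair of observations. For a star these subspaces are graded pieces of ideals generated by linear forms. The regularity argument of Derksen and Sidman (2002, 2004), applied to a module of homomorphisms, then splits the Koszul complex. Related earlier work includes Gandini (2018), who transferred Derksen–Sidman bounds by means of polynomial functors, and Kinser (2010), who studied tensor products of systems of subspaces. For general trees we combine the leading term method of Sam and Snowden (2017) with Kruskal's theorem, as Barter (2015) and Proudfoot and Ramos (2019) did for other categories of trees.

Section 2 fixes notation and recalls the results we use. Section 3 describes the fibers of degree $n$. Section 4 proves the upper and lower bounds, Section 5 applies them to complete independence and latent class models, and Section 6 lists the remaining questions.

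## 2. Preliminaries

Let $\mathcal I$ be the set of cells of a multiway table. We regard a table of sample size $n$ as a multiset of $n$ cells, called its *records*. Let $\mathcal D$ be the set of cliques of a decomposable model and let $\mathcal T=(\mathcal D,\mathcal E)$ be a clique tree. Empty separators are allowed. The *marginal* $\mathbf b$ of a table is the collection of its $D$-marginal tables, $D\in\mathcal D$. Its *degree* is the sample size, and the *fiber* $\mathcal F_{\mathbf b}$ is the set of tables with marginal $\mathbf b$.

For $E\subset\mathcal E$, delete the edges of $E$ from $\mathcal T$ and take the union of the cliques in each component. These $|E|+1$ sets are the cliques of a decomposable model $\mathcal D_E$. A clique tree for it is obtained from $\mathcal T$ by contracting the edges outside $E$. Thus $\mathcal D_{\mathcal E}=\mathcal D$, and $\mathcal D_\varnothing$ is the saturated model.

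Let $K$ be a field of characteristic zero, let $V$ be the vector space with basis $\mathcal I$, and put $S=\operatorname{Sym}V$. The monomials of $S$ are the tables. The toric ideal $I_E$ is spanned by the differences of tables with equal $\mathcal D_E$-marginals. Hence the $\mathcal D_E$-marginals of tables form a basis of $R_E=S/I_E$.

We treat mixtures at the same time. Fix $k\ge1$ and let $R_E^{(k)}$ be the image of the ring homomorphism

$$S\longrightarrow R_E^{\otimes k},\qquad v\longmapsto\sum_{j=1}^k1^{\otimes(j-1)}\otimes v\otimes1^{\otimes(k-j)}\quad(v\in V).$$

This is the coordinate ring of the $k$th secant variety of the model $\mathcal D_E$, that is, of the Zariski closure of its $k$-component mixtures. For $k=1$ it is $R_E$. The space of *$p$th syzygies* is

$$\operatorname{Syz}_p(E)=\operatorname{Tor}_p^S(R_E^{(k)},K),$$

the $p$th homology of the Koszul complex $\bigwedge^\bullet V\otimes R_E^{(k)}$. It is graded by the $\mathcal D$-marginals $\mathbf b$, and also by their degrees $n$. For $k=1$, the dimension of $\operatorname{Syz}_1(\mathcal E)_{\mathbf b}$ is the number of moves that a minimal Markov basis has in $\mathcal F_{\mathbf b}$.

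For $E\subset E'$ we have $I_E\subset I_{E'}$, which gives a natural map $\operatorname{Syz}_p(E)\to\operatorname{Syz}_p(E')$. We say that $\operatorname{Syz}_p(\mathcal E)$, or a graded piece of it, is *generated by $c$ edges* if it is spanned by the images of the corresponding spaces for the sets $E$ with $|E|\le c$.

We use two facts about decomposable models.

**(D1)** Every fiber is connected by primitive moves, each of which changes two records. Moreover $I_{\mathcal E}=\sum_{e}I_{\{e\}}$ (Dobra (2003)). Thus, for $k=1$, the space $\operatorname{Syz}_1(\mathcal E)$ is generated by one edge.

**(D2)** The toric ideal has a quadratic Gröbner basis (Hoşten and Sullivant (2002)). By the Taylor resolution of its initial ideal, $\operatorname{Syz}_p(\mathcal E)_n=0$ for $k=1$ and $n>2p$.

We also recall some properties of Castelnuovo–Mumford regularity. Let $M$ be a finitely generated graded module over a polynomial ring $P$ with homogeneous maximal ideal $\mathfrak m$. If $\operatorname{reg}M\le s$, then $M$ has generators of degree at most $s$ and relations of degree at most $s+1$. Regularity is preserved by extension to a polynomial ring with more variables. A general linear form $\ell$ is a nonzerodivisor on $M/H^0_{\mathfrak m}(M)$ and satisfies

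$$\operatorname{reg}M=\max\bigl\{\operatorname{reg}(M/\ell M),\ \sup\{d\mid H^0_{\mathfrak m}(M)_d\ne0\}\bigr\}.\tag{2.1}$$

The regularity of $M/\ell M$ is the same over $P$ and over $P/(\ell)$. See Eisenbud (1995, Section 20.5) and Conca and Herzog (2003, Section 1).

## 3. Structure of degree $n$ fibers

Call a marginal *square-free* if all its entries are at most one. We first reduce to this case. Let $\mathcal D^+$ be the model obtained by adding to each clique a new variable with $n$ levels that belongs to no other clique. It has the same clique tree as $\mathcal D$. We mark its objects with a superscript $+$.

**Lemma 1.** *Let $\mathbf b$ be a marginal of degree $n$. There are a square-free marginal $\mathbf b^+$ of degree $n$ for $\mathcal D^+$ and a finite group $G$ such that $\operatorname{Syz}_p(E)_{\mathbf b}$ is the space of $G$-coinvariants of $\operatorname{Syz}^+_p(E)_{\mathbf b^+}$. These identifications commute with the maps for $E\subset E'$.*

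**Proof.** Take a table in $\mathcal F_{\mathbf b}$ and give its $n$ records distinct levels of each new variable. Let $\mathbf b^+$ be the resulting marginal.

For $D\in\mathcal D$, let $G_D$ be the group of those permutations of the $n$ positive $D^+$-marginal cells that preserve the old variables. Extend them by the identity on the other marginal cells. Then $G_D$ acts on $\mathcal I^+$ by changing only the new variable of $D$. The group $G=\prod_DG_D$ preserves $\mathbf b^+$ and every $I_E^+$. The map that forgets the new variables is $G$-invariant.

The space $V^{\otimes p}\otimes R_E^{\otimes k}$ has a basis of symbols $(i_1,\ldots,i_p;\mathbf c_1,\ldots,\mathbf c_k)$, where the $i_j$ are cells and the $\mathbf c_j$ are $\mathcal D_E$-marginals. Represent a symbol of degree $\mathbf b$ by a list of $n$ records: first $i_1,\ldots,i_p$, and then $k$ groups with marginals $\mathbf c_1,\ldots,\mathbf c_k$. This list has lifts with marginal $\mathbf b^+$, and $G$ permutes these lifts transitively.

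Every symbol of degree $\mathbf b^+$ over the given symbol is represented by such a lift. Indeed, within each group and for each clique of $\mathcal D_E$, we can match the records with the positive cells of the lifted marginal and copy the levels of the new variables. No conflict arises, because each new variable lies in only one clique of $\mathcal D_E^+$.

Therefore the symbols of degree $\mathbf b$ correspond to the $G$-orbits of symbols of degree $\mathbf b^+$. So forgetting the new variables identifies $(V^{\otimes p}\otimes R_E^{\otimes k})_{\mathbf b}$ with the coinvariants of its counterpart for $\mathcal D^+$. The case $E=\varnothing$, $k=1$ gives the same statement for $V^{\otimes p}\otimes S$.

In characteristic zero, taking coinvariants is exact and commutes with antisymmetrization. Hence the statement holds for $\bigwedge^pV\otimes R_E^{(k)}$, which is the image of $\bigwedge^pV\otimes S$ in $\bigwedge^pV\otimes R_E^{\otimes k}$. It then holds for the Koszul homology. □

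Now let $\mathbf b$ be square-free of degree $n$. For $D\in\mathcal D$, let $\Omega_D$ be the set of its $n$ positive marginal cells. Choose a root $D_0$ of $\mathcal T$ and identify $\Omega_{D_0}$ with $[n]=\{1,\ldots,n\}$. A table $x\in\mathcal F_{\mathbf b}$ then has exactly one record $x(a)$ for each $a\in[n]$.

For an edge $e$ from a clique $D$ to its child $D'$, let $B_e$ be the set of bijections $\Omega_D\to\Omega_{D'}$ that preserve the variables in $D\cap D'$. The records of $x$ define an element $x_e\in B_e$.

For $A\subset[n]$ and $E\subset\mathcal E$, write $x\sim_A^Ey$ if

$$x(a)=y(a)\ \text{ for all }a\notin A,\qquad x_e=y_e\ \text{ for all }e\notin E.$$

Let $W$ be the vector space with basis $\mathcal F_{\mathbf b}$, and let $N_A^E\subset W$ be spanned by the differences $x-y$ with $x\sim_A^Ey$. The letter $\tau$ always denotes a two-element subset of $[n]$.

**Lemma 2.**

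1. *The map $x\mapsto(x_e)_e$ is a bijection $\mathcal F_{\mathbf b}\to\prod_{e\in\mathcal E}B_e$.*
2. *Two tables $x,y\in\mathcal F_{\mathbf b}$ have equal $\mathcal D_E$-marginals if and only if $x_e=y_e$ for all $e\notin E$.*
3. *$N_A^E$ is spanned by the differences $x-y$ such that $x\sim_A^Ey$ and $x_e\ne y_e$ for exactly one edge $e$.*
4. *$N_A^E=\sum_{\tau\subset A}N_\tau^E$.*

**Proof.** By the defining property of a clique tree, a family of marginal cells that agree on the intersections of adjacent cliques comes from a unique cell. Hence any family of bijections, followed from the root, determines $n$ records. This proves (1). The same argument for each component of $\mathcal T-E$ proves (2).

Let $x\sim_A^Ey$. Every table $z$ with $z_e\in\{x_e,y_e\}$ for all $e$ contains the records $x(a)$, $a\notin A$. Changing one edge at a time proves (3).

By (2), the subtables of $x$ and $y$ indexed by $A$ have equal $\mathcal D_E$-marginals. By (D1) for $\mathcal D_E$, they are connected by moves that change two records. This proves (4). □

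A *system* is a finite-dimensional vector space with an indexed family of subspaces. A *morphism* of systems is a linear map that sends each subspace into the subspace with the same index. The fiber $\mathcal F_{\mathbf b}$ gives the systems $\mathbf W^E=(W,(N_\tau^E)_\tau)$.

For any system $\mathbf U=(U,(N_\tau)_\tau)$ indexed by the pairs in $[n]$, put

$$N_A=\sum_{\tau\subset A}N_\tau,\qquad N_A^{(k)}=\bigcap_{A=A_1\sqcup\cdots\sqcup A_k}(N_{A_1}+\cdots+N_{A_k}),$$

where empty parts are allowed. Then $N_A^{(k)}\subset N_{A'}^{(k)}$ for $A\subset A'$. Define a complex by

$$C_p(\mathbf U)=\bigoplus_{|A|=n-p}U/N_A^{(k)}.\tag{3.1}$$

If $a$ is the $j$th smallest element of $[n]\setminus A$, the component of the differential from $A$ to $A\cup\{a\}$ is $(-1)^{j-1}$ times the projection. The homology $H_p(\mathbf U)$ of this complex is an additive functor of $\mathbf U$.

**Theorem 1.** *For square-free $\mathbf b$ we have $\operatorname{Syz}_p(E)_{\mathbf b}\cong H_p(\mathbf W^E)$. The maps for $E\subset E'$ are induced by the identity of $W$.*

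**Proof.** For $|A|=n-p$, define $\psi_A:W\to\bigwedge^pV\otimes R_E^{(k)}$ by

$$\psi_A(x)=\bigwedge_{a\notin A}x(a)\otimes\prod_{a\in A}x(a),$$

where the exterior factors are in increasing order of $a$. The images of these maps span the Koszul term of degree $\mathbf b$. Their sum is direct, because the $D_0$-marginal of the exterior factor determines $A$.

In $R_E^{\otimes k}$, the product $\prod_{a\in A}x(a)$ is a sum over the decompositions $A=A_1\sqcup\cdots\sqcup A_k$. Different decompositions give different $D_0$-marginals in the $k$ tensor factors. So $\ker\psi_A$ is the intersection of the kernels of the individual terms.

Fix a decomposition. Its term sends tables to basis vectors. Two tables have the same image exactly when their records outside $A$ agree and their subtables on each $A_j$ have equal $\mathcal D_E$-marginals. Replacing one subtable at a time shows that the kernel of this term is $\sum_jN_{A_j}^E$.

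By Lemma 2(4), the maps $\psi_A$ therefore identify the Koszul term with $C_p(\mathbf W^E)$. The differentials and the maps for $E\subset E'$ agree by construction. □

***Example 1 (Degree two fibers).*** Let $n=2$ and $k=1$. The complex (3.1) is $W\to W\oplus W\to K$, so $\operatorname{Syz}_1(\mathcal E)_{\mathbf b}$ has dimension $|\mathcal F_{\mathbf b}|-1$. Each $B_e$ has one or two elements. Thus $|\mathcal F_{\mathbf b}|$ is a power of two, in agreement with Theorem 1 of Hara, Aoki and Takemura (2010).

## 4. Syzygies of decomposable models

### 4.1. Splitting of tensor products of systems

The next lemma is a module version of the bound of Derksen and Sidman (2002). The proof is their approximation argument (see also Derksen and Sidman (2004)), which we include for completeness.

**Lemma 3.** *Let $(X,(X_j)_{j=1}^s)$ be a system. Let $J_1,\ldots,J_s$ be ideals generated by linear forms in a polynomial ring $P$ over $K$. Then the graded $P$-module*

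$$Z=\{u\in\operatorname{Hom}_K(X,P)\mid u(X_j)\subset J_j\text{ for all }j\}$$

*satisfies $\operatorname{reg}Z\le s$.*

**Proof.** We first prove the following claim. Suppose that $J_1+\cdots+J_s=\mathfrak m$ and that $M$ is finitely generated in degree zero. Suppose also that, for each $j$, there is a graded surjection $M\to M_j$ whose kernel is annihilated by $J_j$, where $\operatorname{reg}M_j\le q$ and $q\ge0$. Then $\operatorname{reg}M\le q+1$.

We use induction on the number of variables. If $P=K$, then $M$ is concentrated in degree zero. Otherwise choose a linear form $\ell$ that is general for $M$ and for all the $M_j$. By (2.1), the surjections $M/\ell M\to M_j/\ell M_j$ satisfy the hypotheses over $P/(\ell)$. Hence $\operatorname{reg}(M/\ell M)\le q+1$.

Let $f\in H^0_{\mathfrak m}(M)$ be homogeneous of degree at least $q+2$. Its image in $H^0_{\mathfrak m}(M/\ell M)$ is zero, so $f=\ell g$ with $\deg g\ge q+1$. Since $\ell$ is a nonzerodivisor on $M/H^0_{\mathfrak m}(M)$, we have $g\in H^0_{\mathfrak m}(M)$. Since $\operatorname{reg}M_j\le q$, the image of $g$ in each $M_j$ is zero. Thus every $J_j$ annihilates $g$, so $\mathfrak mg=0$ and $f=0$. The claim follows from (2.1).

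Now put $F=\operatorname{Hom}_K(X,P)$, which is free on generators of degree zero, and $M=F/Z$. The case $s=0$ is trivial. For $s\ge1$ we show $\operatorname{reg}M\le s-1$ by induction. If $s=1$, then $M\cong\operatorname{Hom}_K(X_1,P/J_1)$, which has regularity at most zero.

Let $s\ge2$. The module $M$ is extended from the polynomial subring generated by the linear forms in $\sum_jJ_j$. We may therefore assume $\sum_jJ_j=\mathfrak m$. Define $Z_j$ by omitting the $j$th condition and put $M_j=F/Z_j$. Then $J_jZ_j\subset Z$, and $\operatorname{reg}M_j\le s-2$ by induction. The claim gives $\operatorname{reg}M\le s-1$.

Finally, $\operatorname{reg}Z\le\max\{\operatorname{reg}F,\operatorname{reg}M+1\}\le s$. □

Let $(M_t,(N_{t,j})_{j=1}^s)$, $t\in[r]$, be systems. For $L\subset[r]$, let $\mathbf M^L$ be the system on $M_1\otimes\cdots\otimes M_r$ whose $j$th subspace is

$$\sum_{t\in L}M_1\otimes\cdots\otimes N_{t,j}\otimes\cdots\otimes M_r.$$

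For $L\subset L'$ the identity is a morphism $\mathbf M^L\to\mathbf M^{L'}$.

**Theorem 2.**

1. *There are morphisms $u_L:\mathbf M^{[r]}\to\mathbf M^L$, for $|L|\le s$, whose sum as linear maps is the identity.*
2. *For every additive functor $\Phi$ from systems to vector spaces, the natural map*

$$\operatorname*{colim}_{|L|\le s+1}\Phi(\mathbf M^L)\longrightarrow\Phi(\mathbf M^{[r]})$$

*is an isomorphism.*

**Proof.** Give $P=\operatorname{Sym}(M_1\oplus\cdots\oplus M_r)$ its natural $\mathbb Z^r$-grading. Let $J_j$ be the ideal generated by $N_{1,j},\ldots,N_{r,j}$. A subscript $L$ denotes the component whose degree is the indicator vector of $L$, so that $P_L=\bigotimes_{t\in L}M_t$.

Let $\mathbf X$ be any system with $s$ subspaces, and let $Z$ be the module of Lemma 3. It is $\mathbb Z^r$-graded, and

$$\operatorname{Hom}(\mathbf X,\mathbf M^L)=Z_L\otimes P_{[r]\setminus L}.\tag{4.1}$$

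Under this identification the maps for $L\subset L'$ are given by multiplication in the module $Z$.

By Lemma 3, $Z$ is generated in total degrees at most $s$. Hence $Z_{[r]}$ is the sum of the images of the spaces (4.1) with $|L|\le s$. Take $\mathbf X=\mathbf M^{[r]}$ and decompose its identity morphism accordingly. This proves (1).

For (2), consider the natural map

$$\operatorname*{colim}_{|L|\le s+1}\bigl(Y_L\otimes P_{[r]\setminus L}\bigr)\longrightarrow Y_{[r]}\tag{4.2}$$

for a $\mathbb Z^r$-graded module $Y$. Both sides are right exact in $Y$. Let $Y$ be free on one generator of degree $\alpha\in\mathbb N^r$ with $|\alpha|\le s+1$. If some entry of $\alpha$ exceeds one, both sides vanish. Otherwise $\alpha$ is the indicator vector of a set $L_0$, and the diagram is constant on the sets containing $L_0$ and zero elsewhere. In both cases (4.2) is an isomorphism. By Lemma 3, $Z$ has a presentation by direct sums of such modules. So (4.2) is an isomorphism for $Y=Z$.

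Now form the sequence of systems

$$\mathbf U_1=\bigoplus_{L\subset L',\ |L'|\le s+1}\mathbf M^L\ \xrightarrow{\ d\ }\ \mathbf U_0=\bigoplus_{|L|\le s+1}\mathbf M^L\ \xrightarrow{\ \varepsilon\ }\ \mathbf M^{[r]}\longrightarrow0.\tag{4.3}$$

Here $d$ is the difference of the natural maps to the summands $L'$ and $L$, and $\varepsilon$ is the sum map. We have shown that $\operatorname{Hom}(\mathbf X,-)$ makes (4.3) exact for every $\mathbf X$.

Taking $\mathbf X=\mathbf M^{[r]}$ gives a morphism $\sigma$ with $\varepsilon\sigma=1$. Taking $\mathbf X=\mathbf U_0$ gives a morphism $h$ with $1-\sigma\varepsilon=dh$. An additive functor preserves these two identities and the identity $\varepsilon d=0$. Therefore it makes (4.3) exact, which proves (2). □

### 4.2. Clique trees of bounded radius

A model has a star as a clique tree when one clique contains the intersection of any two distinct cliques. Examples are complete independence, the independence of several variables given the others, and all models whose graph is a split graph.

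**Theorem 3.** *Let $\mathcal T$ be a star and put $s=\binom n2$. For all $p$ and $k$, the space $\operatorname{Syz}_p(\mathcal E)_n$ is generated by $s$ edges, and*

$$\operatorname{Syz}_p(\mathcal E)_n\cong\operatorname*{colim}_{|E|\le s+1}\operatorname{Syz}_p(E)_n.$$

*For $k=1$, the whole space $\operatorname{Syz}_p(\mathcal E)$ is generated by $p(2p-1)$ edges.*

**Proof.** Coinvariants preserve surjections and colimits. By Lemma 1 it therefore suffices to treat a square-free marginal $\mathbf b$ of degree $n$.

Take the center of the star as the root. Let $M_e$ be the vector space with basis $B_e$. Let $N_{e,\tau}\subset M_e$ be spanned by the differences of bijections that agree outside $\tau$. By Lemma 2(1) and (3), we have $\mathbf W^E=\mathbf M^E$. The first two assertions now follow from Theorems 1 and 2 with $\Phi=H_p$. The last follows from (D2), since $\binom{2p}2=p(2p-1)$. □

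The same splitting can be applied at every vertex of a clique tree.

**Theorem 4.** *Suppose that every vertex of $\mathcal T$ is at distance at most $d$ from the root, and put $s=\binom n2$. For all $p$ and $k$, the space $\operatorname{Syz}_p(\mathcal E)_n$ is generated by $s+s^2+\cdots+s^d$ edges.*

**Proof.** Again let $\mathbf b$ be square-free. Fix a clique $D$ and a set $E\subset\mathcal E$. A *branch* at $D$ consists of the edge to a child of $D$ and all the edges below that child. By Lemma 2(1),

$$W=W_0\otimes M_1\otimes\cdots\otimes M_r,$$

where $M_t$ corresponds to the $t$th branch at $D$ and $W_0$ to the remaining edges.

A basis vector of $M_t$ extends each element of $\Omega_D$ through the $t$th branch. For a pair $\rho\subset\Omega_D$, let $N_{t,\rho}$ be spanned by the differences of basis vectors that agree on the edges outside $E$ and give the same extension to every element outside $\rho$. Let $u_L$ be the maps of Theorem 2(1) for these systems. Let $E_L$ be obtained from $E$ by removing the branches not indexed by $L$. We claim that

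$$(1\otimes u_L)(N_\tau^E)\subset N_\tau^{E_L}.\tag{4.4}$$

By Lemma 2(3), it suffices to consider $x-y$, where $x\sim_\tau^Ey$ and the two tables differ at a single edge $e$.

Suppose that $e$ lies in a branch. Then $x-y=o\otimes(w-w')$ for basis vectors $o,w,w'$. The vector $o$ determines the pair $\rho\subset\Omega_D$ occupied by the records in $\tau$. The difference $w-w'$ lies in the subspace of $\mathbf M^{[r]}$ with index $\rho$. So $u_L(w-w')$ lies in the corresponding subspace of $\mathbf M^L$, and $o\otimes u_L(w-w')\in N_\tau^{E_L}$.

Suppose that $e$ lies in no branch. Then $e\in E_L$ and $x-y=(o-o')\otimes w$. A record outside $\tau$ has the same marginal cells under $o$ and $o'$, including its cell in $\Omega_D$. Hence $(o-o')\otimes w''\in N_\tau^{E_L}$ for every basis vector $w''$. This proves (4.4).

Start with $E=\mathcal E$ and apply (4.4) at each clique in turn. Composing the maps expresses the identity of $W$ as a sum of morphisms $\mathbf W^{\mathcal E}\to\mathbf W^E$, where each set $E$ meets at most $s$ branches at every clique. Such a set has at most $s+\cdots+s^d$ elements. Applying $H_p$ completes the proof. □

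### 4.3. Arbitrary clique trees

We use the tree theorem of Kruskal (1960) in the following form. Consider an infinite sequence of finite rooted trees. Suppose that the children of each vertex are linearly ordered and that the vertices carry labels from a fixed finite set. Then, for some $i<j$, there is an injection from the vertices of the $i$th tree to those of the $j$th that preserves labels, nearest common ancestors and the depth-first order.

**Theorem 5.** *For each $n$ there is a number $c(n)$ such that $\operatorname{Syz}_p(\mathcal E)_n$ is generated by $c(n)$ edges, for every decomposable model, every clique tree and all $p$ and $k$. For $k=1$, the whole space $\operatorname{Syz}_p(\mathcal E)$ is generated by a number of edges that depends only on $p$.*

**Proof.** The second assertion follows from the first and (D2). By Lemma 1 we consider only square-free marginals of degree $n$. The complex (3.1) vanishes for $p>n$ and is the same for all $k\ge n$. So we may fix $p$ and $k$.

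By an *instance* we mean a model with an ordered rooted clique tree, a square-free marginal of degree $n$, and an identification of each $\Omega_D$ with $[n]$. Each $B_e$ is then a set of permutations of $[n]$. For a table $x$ and a vertex $v$ of the tree, let $x_v$ be the composite of the $x_e$ along the path from the root to $v$. The record $x(a)$ is the family $(x_v(a))_v$.

Let $Y(E)\subset\bigoplus_{|A|=n-p}W$ be the preimage of the space of cycles in $C_p(\mathbf W^E)$. Put $Y=Y(\mathcal E)$ and $Y_c=\sum_{|E|\le c}Y(E)\subset Y$. By Theorem 1, it suffices to find one $c$ such that $Y_c=Y$ in every instance.

Fix total orders on the subsets and on the permutations of $[n]$. Order the basis vectors $(A,x)$ of $\bigoplus_AW$ first by $A$, and then lexicographically by $(x_e)_e$, with the edges in depth-first order.

Suppose that no $c$ works. Choose a sequence of instances such that $Y_{c_j}\ne Y$ in the $j$th instance, where $c_j$ is at least the number of edges of every earlier instance. In the $j$th instance choose $z_j\in Y\setminus Y_{c_j}$ with leading coefficient one and with the smallest possible leading basis vector $(A_j,x^j)$. Label the root of the $j$th tree by $A_j$. Label every other vertex $v$ by $(B_e,x_u^j,x_v^j)$, where $e$ joins $v$ to its parent $u$.

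Kruskal's theorem gives $i<j$ and an injection $\varphi$ between the two trees. By the choice of labels, $\varphi$ sends root to root and $A_i=A_j$. Let $E$ be the set of edges of the $j$th tree whose lower end is in the image of $\varphi$. Then $|E|\le c_j$.

For a table $y$ of the $i$th instance, define a table $\varphi_*y$ of the $j$th instance as follows. On the edge above $\varphi(v)$, use the permutation that $y$ has on the edge above $v$. On the edges outside $E$, use the permutations of $x^j$. The labels ensure that $\varphi_*y$ is a table and that $\varphi_*x^i=x^j$. Since $\varphi$ preserves the depth-first order, $\varphi_*$ is strictly increasing.

Let $u$ be the parent of $v$ in the $i$th tree, and let $w$ be the parent of $\varphi(v)$. No vertex strictly between $\varphi(u)$ and $\varphi(v)$ is in the image of $\varphi$. Hence the path from $\varphi(u)$ to $w$ has no edge in $E$. The composite permutation of $\varphi_*y$ along this path is therefore

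$$x_w^j(x_{\varphi(u)}^j)^{-1}=x_u^i(x_u^i)^{-1}=1.$$

By induction from the root, $(\varphi_*y)_{\varphi(v)}=y_v$ for every $v$.

Now let $w$ be any vertex of the $j$th tree, and let $\varphi(v)$ be the last vertex in the image on the path from the root to $w$. Then $(\varphi_*y)_w=\pi_wy_v$, where the permutation $\pi_w$ does not depend on $y$. So the record $(\varphi_*y)(a)$ depends only on $y(a)$. It follows that $\varphi_*$ is a morphism from the full system of the $i$th instance to the system $\mathbf W^E$ of the $j$th.

Consequently $\varphi_*z_i\in Y(E)\subset Y_{c_j}$, and its leading term equals that of $z_j$. Then $z_j-\varphi_*z_i$ lies in $Y\setminus Y_{c_j}$ and has a smaller leading basis vector than $z_j$. This is a contradiction. □

### 4.4. A lower bound

The bound $\binom n2$ in Theorem 3 is optimal within a factor of two. This remains true if we allow syzygies from all larger decomposable models, whether or not they are contractions of the given tree.

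**Theorem 6.** *Let $k=1$, $p\ge1$ and $n=p+1$. There is a decomposable model $\mathcal D$ whose clique tree is a star with $\lfloor n^2/4\rfloor$ edges and which has the following property. Its $p$th syzygies of degree $n$ are not spanned by the images of the syzygies of the decomposable models that contain it and have fewer cliques.*

**Proof.** Let $\Gamma$ be the edge set of a complete bipartite graph on $[n]$ with parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Take variables $\eta_0$ and $\eta_e$, $e\in\Gamma$, with $n$ levels, and binary variables $\zeta_e$, $e\in\Gamma$. The cliques are

$$D_0=\{\eta_0\}\cup\{\eta_e\mid e\in\Gamma\},\qquad D_e=\{\eta_e,\zeta_e\}\quad(e\in\Gamma).$$

We identify $\Gamma$ with the edge set of the star centered at $D_0$.

Define a table with records indexed by $a\in[n]$. Record $a$ has $\eta_0=a$. It has $(\eta_e,\zeta_e)=(\min e,1)$ if $a=\max e$, and $(\eta_e,\zeta_e)=(a,0)$ otherwise. The marginal $\mathbf b$ of this table is square-free. Each $B_e$ has two elements, which differ by exchanging $\zeta_e$ between the two records in $e$.

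For $\Gamma'\subset\Gamma$, let $w_{\Gamma'}\in W$ be the tensor whose factor at $e$ is the difference of the two elements of $B_e$ if $e\in\Gamma'$, and their sum otherwise. These vectors form a basis of $W$. The subspace $N_\tau^E$ is spanned by those $w_{\Gamma'}$ with $\tau\in\Gamma'\cap E$.

Hence the complex (3.1) is a direct sum over the sets $\Gamma'$. Up to signs and indexing, the summand for $\Gamma'$ is the augmented cochain complex of $\operatorname{Ind}(\Gamma'\cap E)$, the simplicial complex of subsets of $[n]$ that contain no edge of $\Gamma'\cap E$. Since $p=n-1$, Theorem 1 gives

$$\operatorname{Syz}_p(E)_{\mathbf b}\cong\bigoplus_{\Gamma'\subset\Gamma}\widetilde H^0(\operatorname{Ind}(\Gamma'\cap E);K),\tag{4.5}$$

and the natural maps respect the summands. The complex $\operatorname{Ind}(\Gamma)$ has two components, whereas $\operatorname{Ind}(E)$ is connected for every $E\subsetneq\Gamma$. Thus the summand $\Gamma'=\Gamma$ of $\operatorname{Syz}_p(\Gamma)_{\mathbf b}$ is nonzero, and the images from all proper subsets $E$ have component zero in it.

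Now let $\mathcal D'$ be a decomposable model on the same variables that contains $\mathcal D$. Let $E$ be the set of $e\in\Gamma$ such that, in the graph of $\mathcal D'$, the variable $\zeta_e$ is adjacent neither to $\eta_0$ nor to any $\eta_f$ with $f\ne e$. The sets $D_0$ and $D_e$, $e\in E$, lie in distinct cliques of $\mathcal D'$. So $E\ne\Gamma$ if $\mathcal D'$ has fewer cliques than $\mathcal D$.

A primitive move of $\mathcal D'$ that applies to a subtable of a table in $\mathcal F_{\mathbf b}$ must exchange some $\zeta_e$ between the two records in $e$. These records differ in $\eta_0$ and in every $\eta_f$ with $f\ne e$. The move therefore changes the two-way marginal of $\zeta_e$ with each of these variables, and so $e\in E$.

By (D1), the toric ideal of $\mathcal D'$ is thus contained in $I_E$ in every multidegree that occurs in the Koszul complex of degree $\mathbf b$. Hence the map on syzygies of degree $\mathbf b$ factors through $\operatorname{Syz}_p(E)_{\mathbf b}$. The theorem now follows from (4.5). □

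## 5. Complete independence and latent class models

Consider the complete independence model $\mathcal D=\{\{1\},\ldots,\{m\}\}$, with the star centered at $\{1\}$ as its clique tree. Write $V=V_1\otimes\cdots\otimes V_m$ and identify $\mathcal E$ with $\{2,\ldots,m\}$. The variety of $\mathcal D_E$ is the Segre product

$$\mathbb P\Bigl(\bigotimes_{t\notin E}V_t\Bigr)\times\prod_{t\in E}\mathbb P(V_t),\tag{5.1}$$

where the first factor includes $V_1$. The maps $\operatorname{Syz}_p(E)\to\operatorname{Syz}_p(\mathcal E)$ are among the structure maps of the $\Delta$-module $F_p$ of Snowden (2013).

**Corollary 1.** *The $p$th syzygies of $\mathbb P(V_1)\times\cdots\times\mathbb P(V_m)$ are spanned by the images of the $p$th syzygies of the products (5.1) with at most $2p^2-p+1$ factors. In particular, $F_p$ is generated by the syzygies of Segre products of at most $2p^2-p+1$ projective spaces, each of dimension less than $2p$.*

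**Proof.** The first statement is Theorem 3 with $k=1$. A marginal of degree $n\le2p$ involves at most $n$ levels of each factor of (5.1). The Koszul complex in that multidegree is unchanged when the other levels are deleted. This gives the second statement. □

This argument uses neither Snowden's theorem nor Section 4.3, so it also gives a new proof that $F_p$ is finitely generated. The colimit formula in Theorem 3 shows further that the products with at most $2p^2-p+2$ factors determine all the relations among these generators.

For $k\ge2$ we obtain the latent class model with $k$ classes, whose variety consists of the tensors of border rank at most $k$.

**Corollary 2.** *For every $k$, the equations and syzygies of degree $n$ of the $k$th secant variety of a Segre product come from the $k$th secant varieties of the products (5.1) with at most $\binom n2+1$ factors.*

**Proof.** For minimal generators and higher syzygies this is Theorem 3. An arbitrary equation of degree $n$ is a polynomial combination of minimal generators of degree at most $n$. □

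Draisma and Kuttler (2014) showed that, for fixed $k$, these secant varieties are defined set-theoretically in bounded degree. Corollary 2 bounds the number of factors needed in a given degree. It holds for the full ideal and is uniform in $k$.

## 6. Concluding remarks

We have shown that the syzygies in a fiber of a decomposable model are governed by the primitive moves on pairs of records, and that boundedly many edges of the clique tree suffice to produce them. Three questions remain.

First, Theorem 5 gives no explicit value of $c(n)$. The proof of Theorem 4 bounds the branching of the tree, so the obstacle is the presence of long paths, as in a Markov chain model. We do not know whether a polynomial bound holds there.

Second, the models of Theorem 6 are not complete independence models, and the optimal number of factors in Corollary 1 may be smaller than quadratic. It is not bounded. Segre rings are Cohen–Macaulay, so $(\mathbb P^1)^m$ has a nonzero $p$th syzygy for $p=2^m-m-1$, while every coarser Segre product has a shorter resolution.

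Third, characteristic zero was used only to choose general linear forms and to average over groups whose orders have no prime factor greater than $n$. The results in degree $n$ therefore hold over infinite fields of characteristic greater than $n$. We do not know whether the same bounds hold in smaller characteristic.
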